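\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Infinite-Depth Limit of Decoupled Greedy Learning:\\ Momentum and a New Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoupled Greedy Learning (DGL) trains all modules of a network at once, each on its own loss. It is usually regarded as a parallel implementation of sequential layerwise training, yet it has been observed to generalize better. We show that in deep residual networks the two are different learning algorithms. For smooth nonlinear blocks initialized at the identity, and a bounded product of learning rate, depth and training time, we derive the infinite-depth limit of both with an explicit error bound. Sequential training follows a first-order flow, whereas DGL follows a \emph{momentum} equation with vanishing friction, although each module runs plain SGD. We then show that this momentum changes the solution. For modules with fixed random features, trained for any fixed time by gradient flow on the exponential loss with separable data, sequential and end-to-end training tend to the maximum-margin classifier as depth grows. DGL tends to another classifier, which we characterize. It gives positive weight to every example and attains more than half of the optimal margin, and the factor one half is sharp. On a Gaussian mixture in dimension $d$, in the small-noise limit, this classifier matches maximum likelihood, while the error of the other two exceeds the Bayes error by a factor of about $e^{d/2}$ at every sample size.
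\end{abstract}

\section{Introduction}

Greedy learning replaces the joint objective of a deep network with one local problem per module. The classical solver handles these problems in order, freezing each module before it starts the next \citep{bengio,huang,shallow}. \citet{dgl} proposed to run all the local solvers simultaneously. Their method, Decoupled Greedy Learning (DGL), removes update locking, and its variants are now used to pretrain language models \citep{moon,solo}.

In DGL every module is trained on inputs that are still moving. \citet{dgl} pointed out that the resulting dynamics had not been compared with those of the sequential solver. Their analysis assumes that the lower modules converge, and treats the motion as an error term that delays the upper ones. Their experiments, repeated in \citet{dgl2}, suggest that more is going on: with the same hyperparameters, DGL sometimes generalizes better than sequential training, and sometimes better than back-propagation. Bounds on gradient norms cannot account for this, since they do not say which solution is selected.

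We determine the effect of the moving inputs in deep residual networks. They act as momentum, and this momentum changes the implicit bias. The simplest case shows the phenomenon. Let $J$ residual modules, linear in a common feature vector, be trained for time $t\ge1$ by gradient flow on the exponential loss with separable data. If $w^*$ is the maximum-margin vector, the network computes the linear predictor
\begin{align*}
&w^*\log t+w^*\log J+o(\log Jt) &&\text{after sequential or end-to-end training},\\
&w^*\log t+v\log J+o(\log Jt) &&\text{after DGL}.
\end{align*}
The vector $v$ is determined by the data through a differential equation, and in general it is not parallel to $w^*$. While $w^*$ is a combination of the support vectors only, $v$ puts positive weight on every example.

Sec.~\ref{sec:setup} defines the networks and the solvers. Sec.~\ref{sec:limit} derives the infinite-depth limit for smooth nonlinear blocks and arbitrary data, when the product of learning rate, depth and training time is bounded. Sec.~\ref{sec:bias} removes this bound for modules with fixed features and the exponential loss, and identifies the implicit bias. Sec.~\ref{sec:gen} computes the consequence for test error on Gaussian mixtures with small noise. Related work is discussed in Sec.~\ref{sec:rel}.

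\section{Parallel and Sequential Greedy Learning}\label{sec:setup}

\subsection{Preliminaries}

We consider a residual network with $J$ modules,
\[
h_0=x\in\R^d,\qquad h_j=h_{j-1}+g(h_{j-1};\theta_j).
\]
Module $j$ has an auxiliary head with parameters $\gamma_j$ and a local loss $\ell(h_j,y;\gamma_j)\ge0$. Examples $(x^t,y^t)$ are drawn independently from an arbitrary distribution $\mathcal D$, which may be the empirical distribution of a training set. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms.

\subsection{Optimization of the Greedy Objective}

At step $t=0,\dots,T-1$, synchronous DGL \citep[Alg.~1]{dgl} passes $x^t$ through the current network and updates every module:
\begin{equation}\label{eq:dgl}
(\theta_j^{t+1},\gamma_j^{t+1})=(\theta_j^t,\gamma_j^t)-\eta\,\nabla_{(\theta_j,\gamma_j)}\,\ell\big(h_j^t(x^t),y^t;\gamma_j^t\big).
\end{equation}
Here $h_j^t(x)$ is the output of module $j$ under the parameters of step $t$. The \emph{sequential} solver gives each module the same $T$ updates with the same learning rate, on fresh draws from $\mathcal D$, but starts module $j$ only after modules $1,\dots,j-1$ are frozen. Thus the solvers differ only in whether the input of a module moves while the module is trained.

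\subsection{Modules with Fixed Features}\label{sec:fixed}

For long training times we use the model in which implicit bias is usually studied. Each module reads the input through a skip connection and adds a term to a scalar score:
\[
f_0=0,\qquad f_j(x)=f_{j-1}(x)+\ip{\theta_j}{\phi_j(x)}.
\]
The $\phi_j$ are independent copies of a random finite-dimensional feature map $\phi$, and $\phi(x)$ is a bounded random variable for each $x$. A module may be a single random neuron, so that no module can fit the data alone. A deterministic $\phi$ is also allowed.

Given examples $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$ and weights $p_i>0$ summing to one, let $\cL(f)=\sum_ip_ie^{-y_if(x_i)}$. All $\theta_j$ start at zero and follow gradient flow for a time $t$. In \emph{DGL}, $\dot\theta_j=-\nabla_{\theta_j}\cL(f_j)$ for all $j$ simultaneously. In \emph{sequential} training the same equations are run one after another. In \emph{end-to-end} training, $\dot\theta_j=-\nabla_{\theta_j}\cL(f_J)$.

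\section{Theoretical Analysis}

All proofs are in Appendix~\ref{app}.

\subsection{The Infinite-Depth Limit}\label{sec:limit}

\begin{assumption}[Identity initialization]\label{a:init}
The initial values $\theta_j^0\sim\pi$ and $\gamma_j^0\sim\pi'$ are independent of each other, across modules, and of the data. Moreover $g(\cdot\,;\theta)=0$ for $\theta$ in the support of $\pi$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
The initial expected loss is finite. There is $B$ such that, for every $y$ and every possible initial value $(\theta^0,\gamma^0)$, the maps $(h,\theta)\mapsto D_\theta g(h;\theta)$ and $(h,\gamma)\mapsto\nabla_{(h,\gamma)}\ell(h,y;\gamma)$ are bounded by $B$ and $B$-Lipschitz for $h\in\R^d$, $\|\theta-\theta^0\|\le1$ and $\|\gamma-\gamma^0\|\le1$.
\end{assumption}

For example, let $N(h)=h/\sqrt{1+\|h\|^2}$. The assumptions hold for dense or convolutional blocks $W'\sigma(WN(h))$ of any width, with a $C^2$ activation, $W'$ initialized at zero, a cross-entropy head applied to $N(h)$, and bounded initial weights. The law $\pi'$ may be a point mass, so that all heads start from one readout.

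Put $\varphi_\theta(h)=D_\theta g(h;\theta)$ and $\bar\ell(h,y)=\E_{\gamma\sim\pi'}\ell(h,y;\gamma)$. For a representation $X:\R^d\to\R^d$, define its risk and the mean gradient of a new block placed on top of it:
\[
\cR(X)=\E_{\mathcal D}\,\bar\ell(X(x),y),\qquad
G[X](\theta)=\E_{\mathcal D}\big[\varphi_\theta(X(x))^\top\nabla_h\bar\ell(X(x),y)\big].
\]
Consider the following two evolutions, both started at $X_0(x)=Y_0(x)=x$:
\begin{align}
\partial_uX_u(x)&=-\E_{\theta\sim\pi}\Big[\varphi_\theta(X_u(x))\,\frac1u\int_0^uG[X_s](\theta)\,ds\Big],\label{eq:X}\\
\partial_uY_u(x)&=-\E_{\theta\sim\pi}\big[\varphi_\theta(Y_u(x))\,G[Y_u](\theta)\big].\label{eq:Y}
\end{align}

\begin{theorem}[Infinite-depth limit]\label{thm:limit}
Under Assumptions~\ref{a:init} and~\ref{a:smooth}, equations \eqref{eq:X} and \eqref{eq:Y} have unique solutions on $[0,\infty)$. For each $U$ there is $C=C(B,U)$ such that, if $\eta JT\le U$ and $J\ge C$, then for all $x$, $j\le J$ and $t\le T$, DGL satisfies
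\[
\E\|h_j^t(x)-X_{\eta jt}(x)\|^2\le C\Big(\frac1J+\frac1T\Big).
\]
The output of module $j$ after sequential training satisfies the same bound with $Y_{\eta jT}(x)$ in place of $X_{\eta jt}(x)$.
\end{theorem}

In this regime each module, including its head, moves by $O(1/J)$. The representation moves by an amount of order one, and the blocks act on it nonlinearly. The dimension and the width enter the bound only through $B$.

The limit of DGL depends on depth and time only through their product: module $2j$ at step $t$ outputs the same representation as module $j$ at step $2t$. This explains the average in \eqref{eq:X}. The weights of a module accumulate its past gradients, and its past inputs are the present inputs of the modules below it. Each module therefore keeps pushing in the directions that were useful lower down. The next statement identifies this effect as momentum.

\begin{prop}[Momentum form]\label{prop:mom}
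Under Assumptions~\ref{a:init} and~\ref{a:smooth}, let $\tau=2\sqrt u$ and $P=-u^{-1/2}\int_0^uG[X_s]\,ds\in L^2(\pi)$. Then
\begin{equation}\label{eq:mom}
\frac{dX}{d\tau}=\E_\theta\big[\varphi_\theta(X)P(\theta)\big],\qquad \frac{dP}{d\tau}+\frac P\tau=-G[X].
\end{equation}
The energy $\mathcal E=\cR(X_u)+\frac12\|P\|^2$ equals the running average $\frac1u\int_0^u\cR(X_s)\,ds$, and $d\mathcal E/d\tau=-\|P\|^2/\tau$. There are $u_k\to\infty$ with $\|G[X_{u_k}]\|\to0$ and $\cR(X_{u_k})\to\limsup_{u\to\infty}\cR(X_u)$.
\end{prop}

In the limit, then, the loss of a module averaged over training is non-increasing in depth, for any data and without convexity. This is a form of the progressive improvement reported by \citet{dgl}.

With fixed features, \eqref{eq:mom} is the equation of Nesterov's method \citep{su} with friction $1/\tau$ in place of $3/\tau$, and \eqref{eq:Y} is gradient flow. Such weak friction is not always beneficial. For the squared loss, the residual along a kernel eigenvalue $\lambda$ is multiplied by the Bessel function $\mathrm J_0(2\sqrt{\lambda u})$ under \eqref{eq:X}, and by $e^{-\lambda u}$ under \eqref{eq:Y}. In separable classification, however, there is no minimizer to oscillate around, and the momentum gathered early is never lost.

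\subsection{Implicit Bias}\label{sec:bias}

We turn to the model of Sec.~\ref{sec:fixed}. Write the kernel $k(x,x')=\E\ip{\phi(x)}{\phi(x')}$ as $\ip{\psi(x)}{\psi(x')}$. Let $z_i=y_i\psi(x_i)$, let $K=(\ip{z_i}{z_{i'}})_{i,i'}$, and let $R$ be an almost sure bound on all $\|\phi(x_i)\|$.

\begin{assumption}[Separability]\label{a:sep}
$\Gamma\triangleq\max_{\|w\|=1}\min_i\ip w{z_i}>0$.
\end{assumption}

The maximum-margin vector $w^*$ is the shortest $w$ with $\ip w{z_i}\ge1$ for all $i$, and $\|w^*\|=1/\Gamma$. For a vector of margins $m\in\R^n$ let $\rho(m)=(p_ie^{-m_i})_{i\le n}$. In terms of the margins $M(u)$, equation \eqref{eq:X} becomes
\begin{equation}\label{eq:ode}
uM'(u)=Ka(u),\qquad a(u)=\int_0^u\rho(M(s))\,ds,\qquad M(0)=0.
\end{equation}

\begin{prop}[The DGL classifier]\label{prop:v}
Under Assumption~\ref{a:sep}, \eqref{eq:ode} has a unique solution on $[0,\infty)$, and $\alpha=\lim_{u\to\infty}a(u)$ is finite. The vector $v=\sum_i\alpha_iz_i$ has the following properties.
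\begin{enumerate}
\item[(i)] $\alpha_i\ge p_i/R^2$ for every example $i$.
\item[(ii)] $\|v\|^2=2\sum_i\alpha_i$, and $\kappa\triangleq\min_i\ip v{z_i}$ lies in $(1,2]$.
\item[(iii)] The normalized margin satisfies $\kappa/\|v\|>\Gamma/2$. No constant larger than $1/2$ is valid for all data sets, even in the plane.
\end{enumerate}
\end{prop}

Theorem~\ref{thm:limit} corresponds to training times of order $1/J$. Our main result is that $v$, which is formed on that short time scale, still determines the classifier when every module is trained for an arbitrary fixed time.

\begin{theorem}[Implicit bias]\label{thm:bias}
In the model of Sec.~\ref{sec:fixed}, under Assumption~\ref{a:sep}, fix $t>0$ and an input $x$. Almost surely,
\[
\lim_{J\to\infty}\frac{f_J(x)}{\log J}=
\begin{cases}
\ip v{\psi(x)}&\text{for DGL},\\
\ip{w^*}{\psi(x)}&\text{for sequential and for end-to-end training}.
\end{cases}
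\]
In particular, the training loss is $J^{-\kappa+o(1)}$ with $\kappa>1$ for DGL, and $J^{-1+o(1)}$ for the other two methods.
\end{theorem}

The proof shows that in DGL, module $j$ gives example $i$ the coefficient $(\alpha_i+o(1))/j$. A deep module acquires almost all of its weights at the very start of training, before the modules below it have fitted the data. A deep module trained sequentially never sees this phase, and its gradients come almost entirely from the support vectors.

When the modules share their features, depth and time can be treated jointly.

\begin{theorem}[Depth versus time]\label{thm:two}
Suppose in addition that $\phi=\psi$ is deterministic, and let $w_J(t)=\sum_{j\le J}\theta_j(t)$. As $Jt\to\infty$, uniformly over $J\ge1$ and $t\ge1$, DGL satisfies
\[
w_J(t)=w^*\log t+v\log J+o(\log Jt).
\]
Sequential and end-to-end training both give $w^*\log(Jt)+o(\log Jt)$.
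\end{theorem}

At fixed depth, DGL in this model does eventually approach the maximum-margin direction. But the contribution of $v$ becomes negligible only for training times that are superpolynomial in the depth.

\section{Generalization}\label{sec:gen}

By Proposition~\ref{prop:v}(iii), margin bounds apply to $v$ with at most a factor two lost in the margin. By (i), $v$ also averages over examples that $w^*$ ignores. On the standard Gaussian mixture, this gives a gain that is exponential in the dimension.

Let $y$ be a uniform sign and $x=y\mu+\sigma\xi$, with $\|\mu\|=1$, $\xi\sim\mathcal N(0,I_d)$ and $d\ge2$. Take $n$ independent examples, $p_i=1/n$, and the linear kernel. For instance, each module may have a single weight and read one random coordinate of $\sqrt d\,x$. Let $\mathrm{err}(w)$ be the test error of $\mathrm{sign}\ip wx$, so that $\mathrm{err}(\mu)$ is the Bayes error.

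\begin{theorem}\label{thm:gen}
Fix $n$ and $d$ and let $\sigma\to0$. The sample is separable with probability tending to one, and in distribution
\[
2\log\frac{\mathrm{err}(v)}{\mathrm{err}(\mu)}\longrightarrow\frac{\chi^2_{d-1}}n,
\qquad
2\log\frac{\mathrm{err}(w^*)}{\mathrm{err}(\mu)}\longrightarrow\chi^2_{d-1}.
\]
The first limit is also that of the maximum-likelihood direction $\sum_iy_ix_i$.
\end{theorem}

With $n=d$ examples, infinitely deep DGL is thus typically within a constant factor of the Bayes error. Infinitely deep sequential and end-to-end training exceed it by a factor $e^{d/2+O(\sqrt d)}$, and in this limit they do no better with $n$ examples than with one.

The comparison is made at a common fixed training time, as in Theorem~\ref{thm:bias}. It does not cover baselines that are regularized or stopped at times of order $1/J$. Nor do we claim that $v$ is better than $w^*$ on every distribution.

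\section{Related work}\label{sec:rel}

The closest work is \citet{dgl}, whose theory bounds the gradient norms of one module under an assumption on the convergence of its inputs. Recent theory asks which hierarchical targets layerwise training can learn \citep{daniely,ren}, and what is lost without feedback \citep{azl,wu}. Online gradient boosting \citep{ogb} also updates a chain of learners simultaneously, and is analyzed through regret. We are not aware of an earlier derivation of \eqref{eq:X}, or of an implicit-bias result for simultaneous greedy training.

That sequential training of residual blocks is a functional gradient method is known \citep{huang,nitanda}, as are small-step limits of boosting \citep{dombry}. We include \eqref{eq:Y} for comparison. The use of independent initializations across depth as a substitute for width appears in the analysis of end-to-end training by \citet{chizat}.

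Convergence of gradient descent to the maximum margin is due to \citet{soudry}; see also \citet{ji}. Our arguments for the two baselines adapt this theory. Momentum with a constant coefficient does not change that limit \citep{wang}, so the weak friction in \eqref{eq:mom} matters. \citet{mitliagkas} showed that stale gradients in asynchronous SGD act as momentum. The effect found here occurs in a synchronous method with no stale gradients. Equations with vanishing friction are studied by \citet{cabot} and \citet{su}, and the energy argument of Proposition~\ref{prop:mom} is of their type.

Finally, in the variable $\tau$, equation \eqref{eq:ode} is the radial form of the planar Liouville system $\Delta M=K\rho(M)$. The identity in Proposition~\ref{prop:v}(ii) is the Pohozaev identity of that system. It is known in that literature, together with strict decay rates, under conditions on the coefficient matrix \citep{ck,csw}. We give a direct proof for any separable Gram matrix.

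\section{Conclusion}

Training greedy modules in parallel changes what they learn. In the infinite-depth limit it turns a gradient flow into a momentum flow. For fixed features and the exponential loss it replaces the maximum-margin classifier by one that uses all examples, keeps more than half of the margin, and can have a much smaller test error. Our long-time results do not cover learned features, trained heads or the cross-entropy loss. Extending them, and measuring how much of the observed advantage of DGL on CNNs is due to this mechanism, are left for future work.

\appendix
\section{Proofs}\label{app}

\subsection{The Infinite-Depth Limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The right sides of \eqref{eq:X} and \eqref{eq:Y} are bounded by $B^3$. At time $u$ they are Lipschitz functions of the path for the distance $\sup_{s\le u}\sup_x\|X_s(x)-\tilde X_s(x)\|$, with a constant depending only on $B$. Picard iteration gives unique global solutions. Below, $C$ denotes constants depending only on $B$ and $U$.

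Let $\omega_j=(\theta_j^0,\gamma_j^0)$. For $\omega=(\theta,\gamma)$ put
\[
F_u(\omega;x,y)=\varphi_\theta(X_u(x))^\top\nabla_h\ell(X_u(x),y;\gamma),\qquad
F_u(\omega)=\E_{\mathcal D}F_u(\omega;x,y),\qquad
\bar F_u=\int_0^1F_{su}\,ds.
\]
Since $\theta$ and $\gamma$ are independent, \eqref{eq:X} says that $\partial_uX_u(x)=-\E_\omega[\varphi_\theta(X_u(x))\bar F_u(\omega)]$. The quantities $X_u$, $F_u$, $\bar F_u$ and $\partial_uX_u$ are all $C$-Lipschitz in $u$.

Each update has size at most $C\eta$, and $\eta T\le U/J$. So for $J\ge C$ all parameters stay within $C/J\le1$ of their initial values, and $\|h_j^t-h_{j-1}^t\|\le C/J$. With $\|\cdot\|_{L^2}$ taken over the initialization and the examples, define
\[
e_{jt}=\sup_x\|h_j^t(x)-X_{\eta jt}(x)\|_{L^2},\qquad
d_{jt}=J\,\|\theta_j^t-\theta_j^0+\eta t\,\bar F_{\eta jt}(\omega_j)\|_{L^2}.
\]

\emph{Parameters.} The example $(x^s,y^s)$ is independent of the network at step $s$. Hence the $\theta_j$-gradient in \eqref{eq:dgl} at that step differs from $F_{\eta js}(\omega_j;x^s,y^s)$ by at most $C(e_{js}+1/J)$ in $L^2$. Given $\omega_j$, the latter vectors are bounded and independent across $s$. Their sum over $s<t$ is therefore within $C\sqrt T$ of $\sum_{s<t}F_{\eta js}(\omega_j)$ in $L^2$. This Riemann sum is within $C\eta jt\le C$ of $t\bar F_{\eta jt}(\omega_j)$. Since $J\eta\le U/T$,
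\begin{equation}\label{eq:d}
d_{jt}\le\frac CT\sum_{s<t}e_{js}+\frac CJ+\frac C{\sqrt T}.
\end{equation}

\emph{Representations.} Expand $g$ around $\theta_i^0$, where it vanishes. This gives
\[
g(h_{i-1}^t(x);\theta_i^t)=-\eta t\,\varphi_{\theta_i^0}(X_{\eta it}(x))\,\bar F_{\eta it}(\omega_i)+r_i,\qquad
\|r_i\|_{L^2}\le\frac CJ\Big(e_{i-1,t}+d_{it}+\frac1J\Big).
\]
The main terms are independent across $i$, are bounded by $C/J$, and have means $\eta t\,\partial_uX_u(x)|_{u=\eta it}$. Their sum over $i\le j$ is within $C/\sqrt J$ of its mean in $L^2$, and the mean is within $C/J$ of $X_{\eta jt}(x)-x$. Thus
\begin{equation}\label{eq:e}
e_{jt}\le\frac CJ\sum_{i\le j}(e_{i-1,t}+d_{it})+\frac C{\sqrt J}.
\end{equation}
Gr\"onwall's lemma in $j$ gives $\max_je_{jt}\le C(\max_jd_{jt}+J^{-1/2})$. Inserting \eqref{eq:d} and applying Gr\"onwall's lemma in $t$ gives $e_{jt}\le C(J^{-1/2}+T^{-1/2})$.

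For the sequential solver, define $F$ with $Y$ in place of $X$. Define $e_j$ and $d_j$ at the end of stage $j$, with $Y_{\eta jT}$ and $\eta TF_{\eta jT}$ in place of $X_{\eta jt}$ and $\eta t\bar F_{\eta jt}$. Every gradient of stage $j$ is within $C(e_{j-1}+1/J)$ in $L^2$ of $F_{\eta jT}(\omega_j;\cdot)$ evaluated at the current example. So $d_j\le C(e_{j-1}+J^{-1}+T^{-1/2})$. Inequality \eqref{eq:e} holds as before, and Gr\"onwall's lemma in $j$ concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Equations \eqref{eq:mom} follow from \eqref{eq:X} and $du/d\tau=\sqrt u$. They give $d\cR/d\tau=\ip GP$, and hence $d\mathcal E/d\tau=-\|P\|^2/\tau$. It follows that $d(u\mathcal E)/du=\mathcal E-\frac12\|P\|^2=\cR$, so $\mathcal E$ is the running average of $\cR$.

Since $\mathcal E\ge0$, we have $\int_1^\infty\|P\|^2\tau^{-1}d\tau<\infty$. So there are unit intervals $I_k$, tending to infinity, with $\int_{I_k}\|P\|^2d\tau\to0$. Both $P$ and $G$ are bounded, so $P$ is Lipschitz for $\tau\ge1$, and $\sup_{I_k}\|P\|\to0$. Then $X$, and hence $G[X]$, varies by $o(1)$ on $I_k$. Integrating the second equation of \eqref{eq:mom} over $I_k$ shows that $\|G\|\to0$ there. Finally, $\cR\le\mathcal E$ everywhere, $\mathcal E$ converges, and $\mathcal E-\cR\to0$ on $I_k$.
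\end{proof}

\subsection{The DGL Classifier}

We repeatedly use that, for $c\in\R^n$ with non-negative entries,
\begin{equation}\label{eq:cone}
\Gamma\|c\|_1\le\Big\|\sum_ic_iz_i\Big\|=\sqrt{c^\top Kc}\le R\|c\|_1.
\end{equation}
By duality, $\Gamma$ is the norm of the shortest point in the convex hull of the $z_i$, and $w^*$ is a positive multiple of that point.

\begin{proof}[Proof of Proposition~\ref{prop:v}]
Local existence and uniqueness follow by Picard iteration on $M(u)=\int_0^uK\int_0^1\rho(M(rs))\,dr\,ds$. Let $L(u)=\|\rho(M(u))\|_1$ and $A(u)=\|a(u)\|_1=\int_0^uL$. We have $(\frac12a^\top Ka)'=u\rho(M)^\top M'=-uL'$, so
\begin{equation}\label{eq:energy}
\tfrac12a^\top Ka+uL=A.
\end{equation}
With \eqref{eq:cone} this gives $A\le2/\Gamma^2$. Hence the solution is global, $a(u)$ increases to a finite $\alpha$, and $M(u)/\log u\to K\alpha$. Note that $(K\alpha)_i=\ip v{z_i}$.

(i) By \eqref{eq:energy}, $(A/u)'\le0$, so $A\le u$. Then $M_i'\le R^2$ and $\alpha_i\ge p_i\int_0^\infty e^{-R^2u}du$.

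(ii) By \eqref{eq:energy}, $uL(u)$ converges. Its limit is zero because $L$ is integrable. Hence $\|v\|^2=2\|\alpha\|_1$. This says that the $\alpha$-weighted mean of the numbers $\ip v{z_i}$ is $2$, so $\kappa\le2$.

Let $r(u)=\alpha-a(u)$. Subtracting \eqref{eq:energy} from its limit gives $\frac12\alpha^\top K\alpha-\frac12a^\top Ka=\|r\|_1+uL$. By convexity the left side lies between $r^\top Ka$ and $r^\top K\alpha$. Therefore
\begin{equation}\label{eq:tail}
\sum_ir_i(u)\big((Ka(u))_i-1\big)\ \le\ uL(u)\ \le\ \sum_ir_i(u)\big((K\alpha)_i-1\big).
\end{equation}
Now $\rho_i(M(u))=u^{-(K\alpha)_i+o(1)}$. A term on the right of \eqref{eq:tail} is positive only if $(K\alpha)_i>1$, and then $r_i(u)=O(u^{-\delta})$ for some $\delta>0$. So $L(u)=O(u^{-1-\delta})$, which forces $(K\alpha)_i\ge1+\delta$ for every $i$.

(iii) By (ii) and \eqref{eq:cone}, $\|v\|^2\le2\|v\|/\Gamma$. So $\|v\|\le2/\Gamma$ and $\kappa/\|v\|>\Gamma/2$. Sharpness is proved after the next lemma.
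\end{proof}

The existence of $\alpha$, the limit $uL\to0$ and \eqref{eq:tail} remain valid when some weights $p_i$ are zero. If all $z_i$ equal one unit vector, the solution is $M_i(u)=2\log(1+u/2)$, and $\alpha=2p$.

\begin{lemma}\label{lem:cont}
The map $(K,p)\mapsto\alpha$ is continuous at every separable data set with $\min_i(K\alpha)_i>1$, zero weights being allowed.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\min_i(K\alpha)_i>1+\delta$. Given $\epsilon>0$, choose $u$ with $\min_i(Ka(u))_i>1+\delta$ and $uL(u)<\epsilon\delta$. By Gr\"onwall's lemma, $M$ and $a$ depend continuously on $(K,p)$ on $[0,u]$. So both inequalities persist in a neighborhood of the data set. Throughout that neighborhood, \eqref{eq:tail} gives $\|\alpha-a(u)\|_1<\epsilon$.
\end{proof}

\begin{proof}[Sharpness in Proposition~\ref{prop:v}(iii)]
Take $z_1=(1,0)$ and $z_2=(1+\epsilon,\epsilon)$ with equal weights. Then $w^*=(1,0)$ and $\Gamma=1$. By Lemma~\ref{lem:cont}, $v\to(2,0)$ as $\epsilon\to0$. By (i), the second coordinate of $v$ is positive. We can therefore choose $z_3=(1,c)$ with $\ip v{z_3}=1+\epsilon$. Adding $z_3$ changes neither $w^*$ nor $\Gamma$. As its weight tends to zero, the new DGL vector tends to $v$, by Lemma~\ref{lem:cont}. Its normalized margin is then at most $(1+\epsilon)/\|v\|+o(1)$, which is arbitrarily close to $1/2$. Rational weights can be realized by repeating examples.
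\end{proof}

\subsection{Finite Depth}

Let $Z_j$ be the matrix with columns $y_i\phi_j(x_i)$, and let $K_j=Z_j^\top Z_j$. Almost surely $J^{-1}\sum_{j\le J}K_j\to K$, and we work on this event. Summation by parts gives the following \emph{averaging rule}. Suppose that coefficients $c_j$, indexed by an interval in $\{1,\dots,J\}$, have size $O(1/J)$ and increments $O(1/J^2)$. Then $\sum_j(K_j-K)c_j=o(1)$, uniformly in the interval.

For DGL, let $m_j(s)$ be the vector of margins of $f_j$ at time $s$. Put $\rho_j=\rho(m_j)$, $a_j(s)=\int_0^s\rho_j$ and $A_j=\|a_j\|_1$. Then
\[
\theta_j=Z_ja_j,\qquad m_j=m_{j-1}+K_ja_j,\qquad A_0(s)=s.
\]
With $\zeta=m_j-m_{j-1}$ we have $\frac d{ds}\frac12\|\theta_j\|^2=\rho_j^\top\zeta$ and $\rho_{j-1,i}=\rho_{j,i}e^{\zeta_i}$. The inequality $e^b-1\ge b+(e^{b/2}-1)^2$ yields a discrete version of \eqref{eq:energy}:
\begin{equation}\label{eq:disc}
\|\rho_{j-1}\|_1-\|\rho_j\|_1\ \ge\ \frac d{ds}\frac{\|\theta_j\|^2}2+\sum_i\big(\sqrt{\rho_{j-1,i}}-\sqrt{\rho_{j,i}}\big)^2.
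\end{equation}
In particular $A_j+\frac12\|\theta_j\|^2\le A_{j-1}\le s$, so the flow exists for all times.

\begin{lemma}[Early times]\label{lem:early}
For each $U$, $\ \max_{j\le J}\sup_{s\le U/J}\|ja_j(s)-a(js)\|\to0$ as $J\to\infty$.
\end{lemma}

\begin{proof}
For $0<r\le J$ and $s\le U/J$, let $b_r(s)=a(rs)/r=\int_0^s\rho(M(rs'))\,ds'$. Then $b_r=O(1/J)$ and $\partial_rb_r=O(1/J^2)$. By \eqref{eq:ode} and the averaging rule, uniformly in $j$ and $s$,
\[
M(js)=\int_0^jKb_r(s)\,dr=\sum_{l\le j}K_lb_l(s)+o(1).
\]
Also $m_j=\sum_{l\le j}K_la_l$. So $e(s)=\max_{j\le J}\|m_j(s)-M(js)\|$ satisfies $e(s)\le o(1)+CJ\int_0^se$ for as long as $e\le1$. Gr\"onwall's lemma gives $e=o(1)$ on $[0,U/J]$. Finally, $\|ja_j(s)-a(js)\|\le CJ\int_0^se=o(1)$.
\end{proof}

The next lemma is the key step. It shows that a deep module learns almost nothing after the early phase, and it relies on the strict inequality $\kappa>1$.

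\begin{lemma}[Late times]\label{lem:late}
Let $J\to\infty$, possibly along a subsequence, with $Jt_J\to\infty$. Suppose there is $C_0$ such that, for every $N$ and all large $J$, we have $jA_j(t_J)\le C_0$ whenever $J/N\le j\le J$. Then $Ja_J(t_J)\to\alpha$.
\end{lemma}

\begin{proof}
Since $\kappa>1$, there are $\delta,u_0>0$ with $\min_i(Ka(u))_i\ge1+\delta$ for all $u\ge u_0$. Fix $N>1$, and let $s=Nu_0/J$ and $j_0=\lceil J/N\rceil$. For large $J$ we have $s<t_J$. Put
\[
\beta_j=a_j(t_J)-a_j(s),\qquad B_j=\|\beta_j\|_1,\qquad \lambda_j=\beta_j/B_j.
\]
Let $j_0<j\le J$. At all times up to $t_J$ we have $\|m_j-m_{j-1}\|_\infty\le R^2C_0/j$. Hence $\beta_{j-1,i}=\beta_{j,i}e^{O(1/j)}$. It follows that $B_{j-1}/B_j=1+O(1/j)$ and $\lambda_j-\lambda_{j-1}=O(1/j)$. Integrating \eqref{eq:disc} over $[s,t_J]$ and using convexity of the squared norm,
\[
B_{j-1}-B_j\ \ge\ \ip{\theta_j(s)}{\theta_j(t_J)-\theta_j(s)}=a_j(s)^\top K_j\beta_j.
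\]
Consequently $\log(B_{j-1}/B_j)\ge a_j(s)^\top K_j\lambda_j-O(j^{-2})$.

Sum this over $j_0<j\le J$. By Lemma~\ref{lem:early}, replacing $a_j(s)$ by $a(js)/j$ changes the sum by $o(1)$. By the averaging rule, so does the further replacement of $K_j$ by $K$. Since $js\ge u_0$ and $\lambda_j$ is a probability vector,
\[
\log\frac{B_{j_0}}{B_J}\ \ge\ \sum_{j_0<j\le J}\frac{a(js)^\top K\lambda_j}j-o(1)\ \ge\ (1+\delta)\log N-o(1).
\]
As $B_{j_0}\le C_0N/J$, we obtain $\limsup JB_J\le C_0N^{-\delta}$. Also $Ja_J(s)\to a(Nu_0)$ by Lemma~\ref{lem:early}. Thus
\[
\limsup\|Ja_J(t_J)-\alpha\|_1\le\|a(Nu_0)-\alpha\|_1+C_0N^{-\delta}.
\]
Let $N\to\infty$.
\end{proof}

We also need the following standard facts about gradient flow.

\begin{lemma}\label{lem:gf}
Let $W(s)$ be the gradient flow from zero on $L(W)=\sum_ip_ie^{-\ip W{z_i}}$. Then
\[
(1+R^2s)^{-1}\le L(W(s))\le(1+\Gamma^2s)^{-1},\qquad \Gamma\|W(s)\|\le\log(1+R^2s),
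\]
and $W(s)/\log s\to w^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:cone}, $\Gamma L\le\|\nabla L\|\le RL$. Together with $\dot L=-\|\nabla L\|^2$, this gives the bounds on $L$. It also gives $\Gamma\|\dot W\|\le-\dot L/L$, and hence the bound on $W$. Every limit point of $W(s)/\log s$ thus has margins at least one and norm at most $1/\Gamma$, so it equals $w^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
\emph{DGL.} Evaluate all quantities at time $t$, and let $D_j=A_{j-1}-A_j$. Integrating \eqref{eq:disc} gives $\|\theta_j\|^2\le2D_j$. With Cauchy--Schwarz it also gives $\|a_j-a_{j-1}\|_1^2\le2(A_j+A_{j-1})D_j\le4tD_j$. Hence
\[
\|Z_ja_{j-1}\|\le\|\theta_j\|+R\|a_j-a_{j-1}\|_1\le(\sqrt2+2R\sqrt t)\sqrt{D_j}.
\]
So there is $c=c(R,t)>0$ with
\[
\frac1{A_j}-\frac1{A_{j-1}}\ \ge\ \frac{D_j}{A_{j-1}^2}\ \ge\ c\,\frac{\|Z_ja_{j-1}\|^2}{A_{j-1}^2}.
\]
Because there is no feedback, $a_{j-1}$ depends only on $\phi_1,\dots,\phi_{j-1}$. The last fraction lies in $[0,R^2]$, and by \eqref{eq:cone} its conditional mean is at least $\Gamma^2$. The strong law for bounded martingale differences gives $\sup_jjA_j<\infty$ almost surely. Lemma~\ref{lem:late} now yields $ja_j\to\alpha$. Finally,
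\[
f_J(x)=\sum_{j\le J}\sum_ia_{j,i}\,y_i\ip{\phi_j(x_i)}{\phi_j(x)}=\Big(\sum_i\alpha_iy_ik(x_i,x)+o(1)\Big)\log J,
\]
because $\sum_jj^{-1}\big(\ip{\phi_j(x_i)}{\phi_j(x)}-k(x_i,x)\big)$ converges almost surely.

\emph{Sequential training.} Now let $\rho_j$ denote the value at the end of stage $j$, and put $L_j=\|\rho_j\|_1$ and $\lambda_j=\rho_j/L_j$. The loss decreases throughout training, so the Hessian of each stage has norm at most $R^2$ along its trajectory. The gradient norm therefore decays by at most a factor $e^{-R^2t}$ within a stage, and $L_{j-1}-L_j\ge c\|Z_j\rho_{j-1}\|^2$. The argument above gives $L_j=O(1/j)$ almost surely. As in Lemma~\ref{lem:gf}, we also have $L_J\ge(1+R^2Jt)^{-1}$.

The margins move by at most $R^2tL_{j-1}=O(1/j)$ during stage $j$. Hence
\[
\theta_j=tZ_j\rho_{j-1}+O(j^{-2}),\qquad
\log\frac{L_{j-1}}{L_j}=tL_{j-1}\lambda_{j-1}^\top K_j\lambda_{j-1}+O(j^{-2}).
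\]
In sums over $j$, we may replace the kernel of $\phi_j$ by its mean at a cost of $O(1)$. Indeed, the difference is a martingale with bounded increments and almost surely summable conditional variances. With $w_J=t\sum_{j\le J}\sum_i\rho_{j-1,i}z_i$, this and \eqref{eq:cone} give
\[
f_J(x)=\ip{w_J}{\psi(x)}+O(1),\qquad \log(1/L_J)\ge\Gamma\|w_J\|-O(1).
\]
The first relation holds also at the training points. The two bounds on $L_J$ then give $\ip{w_J}{z_i}\ge\log J-O(1)$ and $\Gamma\|w_J\|\le\log J+O(1)$. So $w_J/\log J\to w^*$.

\emph{End-to-end training.} This is gradient flow for time $Jt$ on one linear model with features $(\phi_1,\dots,\phi_J)/\sqrt J$. Its kernel $\hat k$ converges to $k$ at the points concerned, and its margin converges to $\Gamma$. Write $f_J=\sum_i\hat a_iy_i\hat k(x_i,\cdot)$, where $\hat a\ge0$ is the time integral of $\rho$ along this flow. By Lemma~\ref{lem:gf} and \eqref{eq:cone}, $\hat a/\log J$ is bounded, and each limit point $c$ satisfies $\min_i(Kc)_i\ge1$ and $c^\top Kc\le\Gamma^{-2}$. Hence $\sum_ic_iz_i=w^*$.
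\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
With shared features, both baselines equal $W(Jt)$, and Lemma~\ref{lem:gf} applies.

For DGL, let $c_j=\Gamma^2A_j(t)/2$. By \eqref{eq:disc} and \eqref{eq:cone}, $c_j+c_j^2\le c_{j-1}$. In particular $c_j\le\sqrt{c_{j-1}}$, so $c_q\le2$ for
\[
q=q(t)=\big\lceil\log_2\log_2(2+\Gamma^2t/2)\big\rceil.
\]
For $j>q$ we have $1/c_j-1/c_{j-1}\ge1/(1+c_j)\ge1/3$. Therefore $jA_j(t)\le12/\Gamma^2$ whenever $j\ge2q(t)$.

Fix $\epsilon>0$. There is $N\ge2$ such that $\|j\theta_j(t)-v\|\le\epsilon$ for all $t\ge1$ and $j\ge Nq(t)$. Otherwise there would be a sequence of counterexamples with $j/q(t)\to\infty$, contradicting Lemma~\ref{lem:late}.

The first module satisfies $\theta_1(t)=W(t)$. So $A_1\le\|\theta_1\|/\Gamma=O(\log(2+t))$, and $\|\theta_j\|\le\sqrt{2A_1}$ for all $j\ge2$. Treating the modules $2\le j<Nq$ and $j\ge Nq$ separately,
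\[
\|w_J(t)-W(t)-v\log J\|\le\epsilon\log J+O\big(Nq(t)\sqrt{\log(2+t)}\big).
\]
By Lemma~\ref{lem:gf}, $\|w_J(t)-w^*\log t-v\log J\|\le\epsilon\log(Jt)+C_\epsilon$ for all $J\ge1$ and $t\ge1$.
\end{proof}

\subsection{Generalization}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Write $z_i=\mu+\sigma\xi_i$ with independent standard Gaussian vectors $\xi_i$, and hold these fixed as $\sigma\to0$. For small $\sigma$, the vector $\mu$ separates the sample. Let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $\mu$.

Consider $w=\sum_i\lambda_iz_i$, where the probability vector $\lambda=\lambda(\sigma)$ tends to $\lambda^0$. The cosine $c$ between $w$ and $\mu$ tends to one, and $(1-c^2)/\sigma^2\to\|\sum_i\lambda_i^0\xi_i^\perp\|^2$. We have $\mathrm{err}(w)=Q(c/\sigma)$, where $Q(s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$ is the Gaussian tail. Therefore
\[
2\log\frac{\mathrm{err}(w)}{\mathrm{err}(\mu)}\longrightarrow\Big\|\sum_i\lambda_i^0\xi_i^\perp\Big\|^2.
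\]

For $v$ we have $\lambda=\alpha/\|\alpha\|_1$. Lemma~\ref{lem:cont}, applied where all $z_i$ equal $\mu$, gives $\lambda_i^0=1/n$. The limit has the law of $\chi^2_{d-1}/n$, as it does for the sample mean.

For $w^*$, the vector $\lambda$ minimizes
\[
\Big\|\sum_i\lambda_iz_i\Big\|^2=1+2\sigma\sum_i\lambda_i\ip{\xi_i}\mu+O(\sigma^2).
\]
So $\lambda^0$ is the point mass at the almost surely unique index that minimizes $\ip{\xi_i}\mu$. This index is independent of the $\xi_i^\perp$, and the limit has the law of $\chi^2_{d-1}$.
\end{proof}

\end{document}
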